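# Continual Linear Classification without Regularization: Exact Bias and Near-Optimal Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plain fine-tuning, where each task in a sequence is trained by a gradient method with no regularization and no replay. For separable linear classification, we identify the algorithmic bias of early stopping. Each visit to a task follows a margin-ascent path, which generally does not end at the projection onto the task's feasible set. After $k$ randomly ordered visits, the last iterate has forgetting $O(\rho^2\ln(e\rho)\ln^4k/k)$, where $\rho$ is the inverse normalized margin. The bound is independent of the dimension and the number of tasks. For realizable smooth convex losses trained with $K$ gradient steps per visit, the rate is $O(\ln(eK)\ln^5k/k)$. Cyclic orderings also give near-$1/k$ rates. The factors $\ln\rho$ and $\ln K$ are necessary: two alternating tasks can cause catastrophic forgetting after $\Omega(\ln\rho)$ or $\Omega(\ln K)$ repetitions, which is impossible under vanishingly weak regularization.

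## 1. Introduction

The simplest continual learner trains on each new task from its current weights and does nothing else. This is the baseline for most methods that combat forgetting. Experiments suggest that it accumulates knowledge when tasks recur (Lesort et al., 2022).

The theory of recurring tasks rests mostly on projections. In linear regression, training a task to convergence projects the weights onto its solution set (Evron et al., 2022). Evron et al. (2023) showed that classification also reduces to projections, provided that a weak regularizer ties each solution to the previous one. Later work sharpened the rates by viewing a projection as one step of SGD, and has reached near-optimal bounds (Schliserman and Koren, 2026).

Plain fine-tuning of a classifier falls outside this theory. Evron et al. (2023, Section 7) observed numerically that early stopping and weak regularization give different solutions, and they asked for the exact bias of early stopping. A long run of gradient descent on a non-quadratic loss is neither a projection nor a single gradient step. Existing rates therefore do not say how much it forgets.

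We answer both questions. Plain fine-tuning forgets almost as little as projections do, and the price of dropping the regularizer is logarithmic.

**Our Contributions**

- We determine the bias of early stopping on every jointly separable dataset. The approximation error does not grow with the number of visits (Theorem 3.1).
- We prove near-$1/k$ last-iterate forgetting under random and cyclic orderings, at a finite stopping threshold (Theorems 4.4 and 4.5).
- We extend these rates to gradient descent on arbitrary smooth convex losses, including multiclass cross-entropy. The step size need not shrink with the training length $K$, and in the realizable case $K$ enters only through $\ln K$ (Theorem 5.1).
- We show that $\ln\rho$ and $\ln K$ cannot be removed. Unlike projections, plain fine-tuning has no universal forgetting rate, even for two tasks (Theorems 4.2 and 5.3).

## 2. Setting

There are $T\ge2$ tasks $S_1,\dots,S_T\subset\mathbb R^D$. Labels are absorbed into the samples, so $x$ stands for $yx$. Each task has at most $n$ samples, where $n\ge2$, and all samples have norm at most $R$. At visit $t$ the learner sees task $\tau(t)$.

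**Notation.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $C$ denotes a universal constant that may change between occurrences. After $k\ge1$ visits we write $\ell=\log_2(k+1)$. The margin violation of task $m$ and its feasible set are
$$h_m(v)=1-\min_{x\in S_m}\langle v,x\rangle,\qquad \mathcal W_m=\{v:h_m(v)\le0\}.$$

**Assumption 2.1 (Separability).** The set $\bigcap_m\mathcal W_m$ is nonempty. Its minimum-norm element is $w^\star$, and $\rho=\|w^\star\|R\ge1$.

> **Scheme 1 (Early-stopped fine-tuning).** Fix $0<\varepsilon\le1/n$ and start from $w_0=0$. At visit $t$, run gradient flow from $w_{t-1}$ on $\sum_{x\in S_{\tau(t)}}e^{-\langle w,x\rangle}$. Stop as soon as this loss is at most $\varepsilon$, and call the result $w_t$.

We study the rescaled iterates $v_t^{\varepsilon}=w_t/\ln(1/\varepsilon)$, which define the same classifiers. We put $\xi=\ln n/\ln(1/\varepsilon)\in(0,1]$.

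We use the following standard description of nonsmooth gradient flows.

**Fact 2.2 (Brézis, 1973, Theorems 3.1 and 3.2).** Let $\varphi:\mathbb R^D\to\mathbb R$ be convex and Lipschitz. From every starting point there is a unique Lipschitz curve $w(s)$ with right derivative $-g(s)$, where $g(s)$ is the least-norm subgradient of $\varphi$ at $w(s)$. The norm $\|g(s)\|$ is nonincreasing, and $\varphi(w(s))-\varphi(w(s'))=\int_s^{s'}\|g\|^2$.

By convexity, every point $p$ satisfies
$$\tfrac{d}{ds}\|w(s)-p\|^2\le2\varphi(p)-2\varphi(w(s)).\tag{1}$$

## 3. Algorithmic Bias of Early Stopping

Weak regularization leads to the Sequential Max-Margin scheme, which projects onto $\mathcal W_{\tau(t)}$ at each visit. Early stopping leads to a different scheme.

> **Scheme 2 (Sequential Margin Ascent).** Start from $v^0_0=0$. At visit $t$, follow the flow of $(h_{\tau(t)})_+$ from $v^0_{t-1}$ until it reaches $\mathcal W_{\tau(t)}$, and call the result $v_t^0$.

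The velocity is the least-norm point in the convex hull of the samples that currently have the smallest margin. Equivalently, the learner moves in the hard-margin SVM direction of its currently worst samples. We regard Scheme 2 as the case $\varepsilon=\xi=0$ of Scheme 1.

**Theorem 3.1 (Bias of early stopping).** For every ordering and every $t\ge0$,
$$\|v_t^\varepsilon-v_t^0\|\le4\|w^\star\|\sqrt{\frac{\ln n}{\ln(1/\varepsilon)}}.$$

**Corollary 3.2 (Limit guarantees).** For every ordering, the iterates $v^0_t$ converge to a point of norm at most $2\|w^\star\|$. This point is feasible for every task that is visited infinitely often.

The proofs are in Appendix A.

**Example 3.3.** Evron et al. (2023) trained on $S_1=\{(10,1)\}$ and then on $S_2=\{(-10,1),(-15,0.5)\}$. They measured final angles of $163.1^\circ$ for weak regularization and $166.8^\circ$ for early stopping. Scheme 2 starts the second visit at $(10,1)/101$. It moves along $(-15,0.5)$ until the two margins tie, and then along $(-10,1)$. It ends at approximately $(-0.0977,0.0229)$, whose angle is $166.8^\circ$.

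## 4. Forgetting under Plain Fine-Tuning

### 4.1 Quantities of Interest

**Definition 4.1.** Following Evron et al. (2023), the forgetting of task $m$ is $F_m(v)=(h_m(v))_+^2$. We write $\bar F=\frac1T\sum_mF_m$.

If $F_m(v)<1$, then $v$ makes no error on task $m$. The natural scale of forgetting is $\rho^2$, and we call forgetting of this order *catastrophic*. A *universal* rate is a bound $\rho^2g(k)$ with $g(k)\to0$ and $g$ independent of the data.

### 4.2 Adversarial Construction: Delayed Catastrophic Forgetting

For two alternating tasks, Sequential Max-Margin has forgetting at most $\rho^2/(k+1)$ after any even number $k$ of visits (Evron et al., 2023). Early stopping has no guarantee of this kind.

**Theorem 4.2 (No universal rate).** For all $k,T\ge2$ there are $T$ jointly separable tasks with $\ln\rho\le14k$ and the following property. If $\tau(t+1)\ne\tau(t)$ for all $t<k$, and $0\le\xi\le10^{-4}$, then
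$$F_m(v_k^\varepsilon)\ge\rho^2/120\qquad\text{for every }m\ne\tau(k).$$

The condition on $\tau$ holds for every cyclic ordering. For a uniformly random ordering with $T\ge2k$, it holds with probability at least $1/2$, so $\mathbb E\bar F(v_k^\varepsilon)\ge\rho^2/320$.

The construction uses samples of geometrically decreasing norm, which the flow corrects one after another. A single visit can then rotate part of the weight vector by a right angle while barely shrinking it. Successive visits pass this component along $k$ orthogonal directions, and the last direction violates all the other tasks. The proof is in Appendix B.

### 4.3 Recurring Tasks

Theorem 4.2 needs $\rho$ to be exponential in $k$. We now show that this is essentially the only obstruction.

Projections are firmly nonexpansive: if a projection displaces two points differently, it also brings them closer. A long gradient flow can rotate their difference almost isometrically. Our key lemma recovers an approximate version of the property by comparing entire velocity profiles.

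Let $E$ be the map performed by one visit, and let $g_w(s)$ be the subgradient along the flow from $w$. Define
$$G(w)=\big(\sqrt s\,g_w(s)\big)_{s>0}\in L^2,\qquad I(w)=\|G(w)\|^2 .$$

**Lemma 4.3 (Approximate firm nonexpansiveness).** The map $E$ is nonexpansive. For all $w,y$ and $\theta\in(0,1]$,
$$\|G(w)-G(y)\|^2\le\frac4\theta\Big(\|w-y\|^2-\|Ew-Ey\|^2\Big)+32\theta\big(I(w)+I(y)\big).\tag{2}$$

The constants do not depend on the duration or conditioning of the flow. This is useful because $I(w)$ dominates the forgetting of the task at $w$, and its sum over all visits is $O(\|w^\star\|^2)$. Inequality (2) prevents that sum from concentrating on the last few visits. The proof is in Appendix C.

#### 4.3.1 Random Ordering

**Theorem 4.4 (Random orderings).** Let the $\tau(t)$ be independent and uniform on $\{1,\dots,T\}$. For every $0\le\varepsilon\le1/n$ and $k\ge1$,
$$\mathbb E\,\bar F(v_k^\varepsilon)\le C\rho^2\,\frac{\ln(e\rho)\,\ell^4}{k}.$$
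The same bound holds for the forgetting on the visited tasks, $\mathbb E\,\frac1k\sum_{t\le k}F_{\tau(t)}(v^\varepsilon_k)$.

#### 4.3.2 Cyclic Ordering

**Theorem 4.5 (Cyclic orderings).** Let $\tau$ be cyclic and let $k$ be a positive multiple of $T$. For every $0\le\varepsilon\le1/n$,
$$\max_mF_m(v_k^\varepsilon)\le C\rho^2\,\frac{T^3\ln^2(e\rho)\,\ell^4}{k}.$$
For $T=2$, the bound improves to $C\rho^2\ln(e\rho)\,\ell^4/k$.

The proofs are in Appendix D.

Together with Theorem 4.2, these bounds determine how many visits are needed to bring forgetting below a small constant fraction of $\rho^2$. For random orderings, and for two alternating tasks, the worst-case answer is $\ln\rho$, up to powers of $\ln\ln\rho$.

## 5. Extensions

### 5.1 Gradient Descent on Arbitrary Convex Losses

The analysis also covers discrete steps and a fixed training budget. Let $f_1,\dots,f_T\ge0$ be convex and $\beta$-smooth, and put $\bar f=\frac1T\sum_mf_m$.

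> **Scheme 3 (Fine-tuning with a budget).** Fix $K\ge1$, a step size $0<\eta\le1/\beta$, and a starting point $w_0$. At visit $t$, take $K$ gradient steps on $f_{\tau(t)}$ from $w_{t-1}$ to obtain $w_t$.

**Theorem 5.1 (Any training length).** For any $u\in\mathbb R^D$, let
$$\mathcal E=\frac{\|w_0-u\|^2}{\eta k}+K\bar f(u).$$
Under a uniformly random ordering,
$$\mathbb E\,\bar f(w_k)\le C\ln(eK)\,\ell^5\,\mathcal E,$$
and the same bound holds for $\mathbb E\,\frac1k\sum_{t\le k}f_{\tau(t)}(w_k)$. Under a cyclic ordering with $T\mid k$,
$$\max_mf_m(w_k)\le CT^3\ln^2(eK)\,\ell^5\,\mathcal E.$$

When the tasks share a zero-loss point $u$, the second term of $\mathcal E$ vanishes. Polynomially long training on each task then costs only logarithmic factors over a single step.

| Ordering | Early stopping: forgetting divided by $\rho^2$ | $K$ steps, realizable: loss divided by $\lVert w_0-u\rVert^2/\eta$ |
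|---|---|---|
| Random (expected average) | $\ln(e\rho)\,\ell^4/k$ | $\ln(eK)\,\ell^5/k$ |
| Cyclic (worst task) | $T^3\ln^2(e\rho)\,\ell^4/k$ | $T^3\ln^2(eK)\,\ell^5/k$ |

*Table 1. Last-iterate upper bounds, up to universal constants.*

### 5.2 Cross-Entropy

Consider a linear model with $c\ge2$ classes, and let $f_m$ be the average cross-entropy on task $m$. Suppose a weight matrix $W^\star$ makes the correct logit exceed every other logit by at least $1$ on all samples. Put $\rho=\|W^\star\|_FR$.

**Corollary 5.2.** Run Scheme 3 from zero with $\eta=1/R^2$ under a uniformly random ordering. The expected misclassification rate, averaged over tasks, is at most
$$C\rho^2\,\frac{\ln(eK)\ln^2(ckK)\,\ell^5}{k}.$$

*Proof.* The losses are $R^2$-smooth. The point $u=\ln(ckK)\,W^\star$ has $\bar f(u)\le1/(kK)$, and a misclassified sample has loss at least $\ln2$. Apply Theorem 5.1, using $\rho\ge1/\sqrt2$. ∎

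### 5.3 Training for Too Long

**Theorem 5.3 (The factor $\ln K$ is necessary).** Let $k,T\ge2$ and $K\ge e^{33k}$. There are $T$ nonnegative, convex, $1$-smooth losses with a common zero $u\neq0$ and the following property. If $\tau(t+1)\ne\tau(t)$ for all $t<k$, then Scheme 3 with $w_0=0$ and $\eta=1$ satisfies
$$f_m(w_k)\ge\|u\|^2/320\qquad\text{for every }m\ne\tau(k).$$

The proof is in Appendix B. The universal rates known for regression tasks trained to convergence therefore do not extend to general smooth convex losses.

## 6. Related Work

**Projections and single steps.** Evron et al. (2022, 2023) introduced the worst-case framework used here. For random orderings, the last-iterate rate improved from $k^{-1/4}$ (Evron et al., 2025) to $k^{-1/2}$ (Attia et al., 2025). Dereziński and Dong (2026a, 2026b) obtained $k^{-3/4}$ and then reported the optimal $1/k$ rate for linear systems. Schliserman and Koren (2026) gave near-optimal bounds for SGD on smooth convex losses and for projections onto convex sets. For $K=1$ we claim no improvement on these results. Our contribution is the treatment of long training on each task. For cyclic regression, see Swartworth et al. (2023).

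**Several steps per task.** The closest work is by Jung et al. (2025), who study sequential gradient descent on separable data and prove convergence to the joint max-margin direction. Their cyclic rates use a step size that shrinks with the number of steps per task, and their random-order results are asymptotic. Levinstein et al. (2025) analyze training budgets for least squares, where the quadratic structure allows a reduction to SGD. Schliserman et al. (2026) extend the weak-regularization picture to homogeneous networks.

**Borrowed ideas.** The single-task bias is due to Soudry et al. (2018). Moroshko et al. (2020) studied limits in which the initialization scale and the training accuracy vary together. Our recursion over suffixes follows Shamir and Zhang (2013). Comparing runs on modified task sequences is a stability argument in the spirit of Hardt et al. (2016), which Evron et al. (2025) used for forgetting. Our lower bound places the slowly rotating projections of Evron et al. (2022, 2023) inside a single task.

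## 7. Discussion and Future Work

For convex models, repetition alone gives nearly the optimal forgetting rate. What weak regularization adds is uniformity over margins and training lengths.

Some gaps remain. Our lower bounds match the linear dependence on $\ln\rho$ and $\ln K$ when $k$ is of the same order as these quantities. We do not know whether that factor persists for much larger $k$, or whether its square is needed for cyclic orderings. We have not optimized the powers of $\ln k$. The proofs use convexity and full gradients within each task, so they do not cover minibatch training or deep networks.

---

## Appendix A. Proofs for the Algorithmic Bias (Section 3)

Put $B=\ln(1/\varepsilon)$ and
$$h_m^\varepsilon(v)=1+\frac1B\ln\sum_{x\in S_m}e^{-B\langle v,x\rangle},\qquad h_m^0=h_m.$$
These functions are convex and satisfy $h_m\le h^\varepsilon_m\le h_m+\xi$.

For $\varepsilon>0$, the gradient of $h_m^\varepsilon$ at $v$ is a positive multiple of the gradient of the exponential loss at $Bv$. Also, $h_m^\varepsilon(v)\le0$ exactly when that loss is at most $\varepsilon$. So, after rescaling space and time, a visit of Scheme 1 is the flow of $(h^\varepsilon_m)_+$.

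For every $\varepsilon\ge0$, each subgradient $g$ of $h^\varepsilon_m$ is minus a convex combination of samples. Hence $\langle-g,w^\star\rangle\ge1$, and
$$1/\|w^\star\|\le\|g\|\le R.\tag{3}$$
In particular, every visit stops in finite time.

**Total training time.** The point $p=(2+\xi)w^\star$ has $h^\varepsilon_m(p)\le-1$ for all $m$. While the flow is moving, $\langle g,v-p\rangle\ge h_m^\varepsilon(v)-h_m^\varepsilon(p)\ge1$, so $\|v-p\|^2$ decreases at rate at least $2$. Therefore
$$\text{the total duration of all visits is at most }\tfrac12(2+\xi)^2\|w^\star\|^2.\tag{4}$$

**Proof of Theorem 3.1.** During a visit to task $m$, run the flow $v$ of $\varphi=(h_m)_+$ and the flow $v'$ of $\varphi'=(h_m^\varepsilon)_+$ on a common clock until both stop. Let $g$ and $g'$ be their subgradients. Since $0\le\varphi'-\varphi\le\xi$,
$$\tfrac12\tfrac d{ds}\|v-v'\|^2=\langle g,v'-v\rangle+\langle g',v-v'\rangle\le(\varphi'-\varphi)(v)-(\varphi'-\varphi)(v')\le\xi.$$
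By (4), the total time during which either flow moves is at most $(2+\frac92)\|w^\star\|^2$. Both runs start at zero, so $\|v^\varepsilon_t-v^0_t\|^2\le13\xi\|w^\star\|^2$. ∎

**Proof of Corollary 3.2.** By (3) and (4), the whole path has finite length and therefore converges. Each $\mathcal W_m$ is closed, so it contains the limit if it contains infinitely many iterates. By (1), $\|v_t^0-w^\star\|\le\|w^\star\|$ for all $t$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.2

Let $J=6k$, $\Delta=\pi/(2J)$ and $\delta=9^{-J}$. Take orthonormal vectors $e_a$, $e_b$ and $e_{t,m}$, for $1\le t\le k$ and $1\le m\le T$. We call $t$ the *level* of $e_{t,m}$. Task $m$ contains:

- a *source* sample $\frac\delta2(e_a+e_{1,m})$;
- a *bias* sample $\delta e_b$;
- *steering* samples $\delta e_b+3^{-j}\big(\cos(j\Delta)\,e_{t+1,m}-\sin(j\Delta)\,e_{t,m'}\big)$, for $t<k$, $m'\ne m$ and $1\le j\le J$;
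- *alarm* samples $\delta e_b-e_{k,m'}$, for $m'\ne m$.

The vector $u=(2e_a+e_b)/\delta$ has margin exactly $1$ on every sample, and $R^2=1+\delta^2$. Hence $\rho^2\le6/\delta^2$ and $\ln\rho\le14k$.

We first analyze Scheme 2. By (1), $\|v-u\|\le\|u\|=\sqrt5/\delta$ at all times, so
$$\delta v_b-1\le3.\tag{5}$$

**Step 1: which samples act.** Consider a visit to task $m$. The velocity is the least-norm convex combination of the samples with the largest violation $1-\langle v,x\rangle$. Define the *excess* of a steering or alarm sample as its violation minus that of the bias sample. For steering and alarm samples, respectively, it equals
$$3^{-j}\big(\sin(j\Delta)\,v_{t,m'}-\cos(j\Delta)\,v_{t+1,m}\big)\qquad\text{and}\qquad v_{k,m'}.$$

We may assume that a steering or alarm sample receives weight only when its excess is positive. Indeed, if a most violated one has nonpositive excess, then the bias sample is also most violated. Transfer the weight of all steering and alarm samples to the bias sample. This preserves the components along $e_a$, $e_b$ and $e_{1,m}$ and cancels all others, so it does not increase the norm.

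During the visit, the coordinates $v_{t,m}$ are nondecreasing. If all level coordinates start nonnegative, then a coordinate $v_{t,m'}$ with $m'\ne m$ is nonincreasing and moves only while it is positive. Thus all level coordinates always remain nonnegative. Moreover, $v_{t+1,m}$ moves only while some $v_{t,m'}$ with $m'\ne m$ is positive.

**Step 2: the induction.** We claim that after visit $t\le k$, all levels above $t$ vanish, and the only nonzero coordinate of level $t$ is $a_t=v_{t,\tau(t)}$, with
$$a_t\ge e^{-(t-1)/k}/\delta-(t-1)3^{J+1}>0.\tag{6}$$

In the first visit, only the source and bias samples act. Hence $v_a=v_{1,\tau(1)}$, and satisfying the source sample gives $a_1\ge1/\delta$.

Now let $t<k$, $m'=\tau(t)$ and $m=\tau(t+1)\ne m'$. By Step 1, the only coordinate above level $t$ that can move during visit $t+1$ is $v_{t+1,m}$. The pair
$$(v_{t,m'},\,v_{t+1,m})=r(\cos\omega,\sin\omega)$$
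starts at $r=a_t$ and $\omega=0$. It is moved only by the $J$ steering samples with indices $(t,m')$.

These samples agree outside this plane. The planar velocity is therefore a nonnegative multiple of the least-norm convex combination of those vectors
$$d_j=3^{-j}(-\sin j\Delta,\ \cos j\Delta)$$
whose excess $3^{-j}r\sin(j\Delta-\omega)$ is largest.

**Step 3: one quarter turn.** Suppose $0\le\omega<\pi/2$. The excess for $j=J$ is positive, so every maximizer has $j\Delta>\omega$.

If $j\Delta-\omega\ge2\Delta$, then $\sin(j\Delta-\omega)\le2\sin((j-1)\Delta-\omega)$, so $j-1$ has larger excess than $j$. Every maximizer therefore satisfies $0<j\Delta-\omega<2\Delta$. In particular, there are at most two maximizers, and they are consecutive.

We have $\langle d_j,d_{j+1}\rangle=3\cos\Delta\,\|d_{j+1}\|^2\ge\|d_{j+1}\|^2$. So the least-norm point of the segment $[d_j,d_{j+1}]$ is $d_{j+1}$. In all cases the planar velocity is a nonnegative multiple of a single maximizer $d_j$. Consequently
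$$\dot\omega\ge0,\qquad \tfrac d{ds}\ln r=-\tan(j\Delta-\omega)\,\dot\omega\ge-\tan(2\Delta)\,\dot\omega.$$

At $\omega=\pi/2$ no excess in this plane is positive, and the pair stays fixed. Since $\frac\pi2\tan(\pi/J)\le6/J=1/k$, the visit ends with $r\ge e^{-1/k}a_t$.

At that time the steering sample with $j=J$ is satisfied. By (5), this gives $v_{t,m'}\le3^{J+1}$. Hence $a_{t+1}\ge e^{-1/k}a_t-3^{J+1}$, which proves (6).

**Step 4: conclusion.** For $m\ne\tau(k)$, an alarm sample together with (5) and (6) gives
$$h_m(v_k^0)\ge a_k-3\ge\frac1{e\delta}-k\,3^{J+1}\ge\frac1{3\delta}\ge\frac{\rho}{\sqrt{54}}.\tag{7}$$
The function $h_m$ is $R$-Lipschitz. For $\xi\le10^{-4}$, Theorem 3.1 gives $h_m(v_k^\varepsilon)\ge\rho/\sqrt{54}-0.04\rho\ge\rho/\sqrt{120}$. ∎

### B.2 Proof of Theorem 5.3

Keep the construction above, and put $\varphi_m=(h_m)_+$ and $\mu=2\|u\|^2/K$. The Moreau envelope
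$$M_m(w)=\min_p\Big\{\varphi_m(p)+\frac{\|w-p\|^2}{4\mu}\Big\}$$
is convex, nonnegative and $1/(2\mu)$-smooth. It satisfies $\varphi_m-\mu R^2\le M_m\le\varphi_m$. Define
$$f_m(w)=\mu M_m(w)+\frac14\sum_{m'\ne m}(w_{k,m'})_+^2.$$
This function is convex and $1$-smooth, and it vanishes at $u$.

Consider one of the first $k$ visits, to task $m$. Let $z_j$ be the $j$th gradient descent iterate, and let $y_j$ be the position of Scheme 2 at time $j\mu$. By (4), Scheme 2 finishes the visit within time $K\mu$. By Step 2, the quadratic term of $f_m$ vanishes at every $y_j$.

The standard descent inequality (11), proved below, and inequality (1) give
$$\begin{aligned}
\|z_{j+1}-y_j\|^2&\le\|z_j-y_j\|^2+2\mu\varphi_m(y_j)-2\mu\varphi_m(z_{j+1})+2\mu^2R^2,\\
\|z_{j+1}-y_{j+1}\|^2&\le\|z_{j+1}-y_j\|^2+2\mu\varphi_m(z_{j+1})-2\mu\varphi_m(y_{j+1}).
\end{aligned}$$
Also, $\varphi_m(y_j)-\varphi_m(y_{j+1})\le\mu R^2$. So each step increases the squared distance between the two runs by at most $4\mu^2R^2\le8\mu^2$.

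After $kK$ steps, using $\|u\|^2=5/\delta^2$ and $K\ge e^{33k}$,
$$\|w_k-v^0_k\|^2\le\frac{32k\|u\|^4}{K}\le\frac1{144\,\delta^2}.$$
By (7), the coordinate $(k,\tau(k))$ of $w_k$ is at least $1/(4\delta)$. Therefore $f_m(w_k)\ge1/(64\delta^2)=\|u\|^2/320$ for every $m\ne\tau(k)$. ∎

## Appendix C. Properties of a Single Visit

We treat two kinds of visit together. Fix a task and omit its index.

**Flow.** Here $E$ is the endpoint map of the flow of $\varphi=(h^\varepsilon)_+$, and $G$ is as in Section 4.3. Set
$$Q=0,\qquad\psi=\varphi/R,\qquad\Lambda=4+2\ln\rho,\qquad u=(1+\xi)w^\star,\qquad\nu=0.$$
Note that $\varphi(u)=0$.

**Descent.** Multiply the loss by $\eta$, so that $f$ is $1$-smooth and the step size is $1$. Let $w(j)$ be the $j$th gradient iterate from $w$, and let $g(j)=\nabla f(w(j))$. Then $Ew=w(K)$. For an arbitrary $u$, set
$$G(w)=\big(\sqrt{j+1}\,g(j)\big)_{0\le j<K},\quad Q(w)=Kf(Ew),\quad\psi=\sqrt{2f},\quad\Lambda=1+\ln K,\quad\nu=8Kf(u).$$

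In both cases $I=\|G\|^2$. The following lemma contains Lemma 4.3.

**Lemma C.1.** In both cases, for all $w$ and $y$:

- **(P1)** $E$ is nonexpansive, and (2) holds.
- **(P2)** $\|Ew-Ey\|^2\le\|w-Ey\|^2+2Q(y)-2Q(w)$.
- **(P3)** $I(w)+Q(w)\le2\big(\|w-u\|^2-\|Ew-u\|^2\big)+\nu$.
- **(P4)** $\|w-Ew\|^2\le\Lambda I(w)$.
- **(P5)** $\psi$ is $1$-Lipschitz, and $\psi(w)^2\le2I(w)+2Q(w)/\Lambda$.

For descent, we use the standard inequality
$$f(p)\ge f(z)+\langle\nabla f(z),p-z\rangle+\tfrac12\|\nabla f(p)-\nabla f(z)\|^2\tag{8}$$
for convex $1$-smooth functions (Nesterov, 2018, Theorem 2.1.5). Adding it to its symmetric version gives cocoercivity:
$$\langle\nabla f(p)-\nabla f(z),p-z\rangle\ge\|\nabla f(p)-\nabla f(z)\|^2.$$
Smoothness and nonnegativity give $f(w(j+1))\le f(w(j))-\frac12\|g(j)\|^2$ and $\|\nabla f\|^2\le2f$.

### C.1 Proof of (P1)

Write $\varphi=f$ in the descent case, and continue the descent beyond step $K$ for the analysis.

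In both cases $\|g(s)\|$ is nonincreasing. Moreover, for $\kappa>0$ (an integer in the descent case),
$$\varphi(w(s))-\varphi(w(s+\kappa))\ge\kappa\|g(s+\kappa)\|^2.\tag{9}$$
For flows, both statements follow from Fact 2.2. For descent, cocoercivity gives $\langle g(j),g(j+1)\rangle\ge\|g(j+1)\|^2$. Convexity gives $f(w(j))-f(w(j+1))\ge\langle g(j+1),g(j)\rangle$. These two inequalities imply both statements.

**A pointwise inequality.** Let $g'$ denote the subgradients along the trajectory from $y$. Define
$$b(s)=\langle g(s)-g'(s),\,w(s)-y(s)\rangle\ge0,\qquad d(s)=\|g(s)\|^2-\|g(s+\kappa)\|^2\ge0,$$
and define $d'(s)$ in the same way from $g'$. We claim that
$$\|g(s)-g'(s)\|^2\le\frac{4b(s)}\kappa+8d(s)+8d'(s).\tag{10}$$

By symmetry, assume $\|g'(s)\|\le\|g(s)\|$. Adding the subgradient inequalities at $w(s)$ and $y(s)$ shows that, for every $p$,
$$\varphi(p)\ge\varphi(w(s))+\langle g'(s),p-w(s)\rangle-b(s).$$

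Take $p=w(s+\kappa)$, and put $\bar g=(w(s)-p)/\kappa$. This is an average of later subgradients, so $\|\bar g\|\le\|g(s)\|$. By (9),
$$\langle g'(s),\bar g\rangle\ge\|g(s+\kappa)\|^2-\frac{b(s)}\kappa.$$
The ordinary subgradient inequality and (9) likewise give $\langle g(s),\bar g\rangle\ge\|g(s+\kappa)\|^2$. Expanding squares,
$$\|g'(s)-\bar g\|^2\le2d(s)+\frac{2b(s)}\kappa,\qquad\|g(s)-\bar g\|^2\le2d(s).$$
These two bounds imply (10).

**Flow.** We have $\|w-y\|^2-\|Ew-Ey\|^2=2\int_0^\infty b$, so $E$ is nonexpansive. Take $\kappa=\theta s$. A change of variables gives
$$\int_0^\infty s\,d(s)\,ds=\big(1-(1+\theta)^{-2}\big)I(w)\le2\theta I(w).$$
Multiplying (10) by $s$ and integrating proves (2).

**Descent.** By cocoercivity, step $j$ decreases the squared distance between the trajectories by
$$2b(j)-\|g(j)-g'(j)\|^2\ge b(j).$$
So $E$ is nonexpansive, and $\sum_{j<K}b(j)\le\|w-y\|^2-\|Ew-Ey\|^2$.

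If $\theta(j+1)<1$, cocoercivity gives $(j+1)\|g(j)-g'(j)\|^2\le b(j)/\theta$.

For the remaining $j$, use (10) with $\kappa_j=\lceil\theta(j+1)\rceil\le2\theta(j+1)$. Put $\alpha_i=\|g(i)\|^2$ for $i<K$ and $\alpha_i=0$ otherwise, and let $c_i=\alpha_i-\alpha_{i+1}\ge0$. Then
$$d(j)\le\sum_{j\le i<j+\kappa_j}c_i,\qquad I(w)=\sum_ic_i\frac{(i+1)(i+2)}2.$$
A given $c_i$ occurs for at most $2\theta(i+1)$ of these indices $j$, all with $j\le i$. Therefore, summing over these $j$,
$$\sum_j(j+1)d(j)\le2\theta\sum_ic_i(i+1)^2\le4\theta I(w).$$
The same holds for $d'$. Multiplying (10) by $j+1$ and summing proves (2). ∎

### C.2 Proof of (P2)–(P5)

**Flow.** Since $\varphi(w(s))=\int_s^\infty\|g\|^2$, Fubini's theorem gives $I(w)=\int_0^\infty\varphi(w(s))\,ds$. By (1), every $p$ with $\varphi(p)=0$ satisfies
$$\|Ew-p\|^2\le\|w-p\|^2-2I(w).$$
Taking $p=Ey$ proves (P2), and taking $p=u$ proves (P3).

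For (P4), assume the flow moves, and let $S>0$ be its stopping time. By (3), $I(w)\ge S^2/(2\|w^\star\|^2)$. Split the path at time $S/\rho$. The first part has length at most $RS/\rho\le\sqrt{2I(w)}$. By Cauchy–Schwarz, the second has length at most
$$\Big(I(w)\int_{S/\rho}^S\frac{ds}s\Big)^{1/2}=\sqrt{I(w)\ln\rho}.$$
This proves (P4).

Finally, $\varphi$ is $R$-Lipschitz and $\varphi(w(s))\ge(\varphi(w)-R^2s)_+$. Hence $I(w)\ge\varphi(w)^2/(2R^2)$, which proves (P5).

**Descent.** Expanding the square and using convexity and the decrease of $f$ gives, for every $p$,
$$\|w(j+1)-p\|^2\le\|w(j)-p\|^2+2f(p)-2f(w(j+1)).\tag{11}$$
Sum over $j<K$ with $p=Ey$, and use $f(w(j+1))\ge f(Ew)$. This proves (P2).

For (P3), inequality (8) gives
$$\|w(j+1)-u\|^2-\|w(j)-u\|^2\le2f(u)-2f(w(j))+\|g(j)\|^2-\|g(j)-\nabla f(u)\|^2.$$
The last two terms together are at most $\frac12\|g(j)\|^2+\|\nabla f(u)\|^2\le f(w(j))+2f(u)$. Hence
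$$\sum_{j<K}f(w(j))\le\|w-u\|^2-\|Ew-u\|^2+4Kf(u).$$
Since $f(w(j))\ge f(Ew)+\frac12\sum_{j\le i<K}\|g(i)\|^2$, the left side is at least $Q(w)+I(w)/2$. This proves (P3).

Property (P4) follows from Cauchy–Schwarz and $\sum_{j<K}1/(j+1)\le\Lambda$.

For (P5), the bound $\|\nabla f\|^2\le2f$ makes $\psi$ a $1$-Lipschitz function. Convexity gives
$$f(w)\le f(Ew)+\sum_{j<K}\|g(j)\|^2\le Q(w)/K+I(w),$$
and $K\ge\Lambda$. ∎

## Appendix D. Proofs for Recurring Tasks

### D.1 Composing Visits

**Lemma D.1.** Let $E=E_N\circ\cdots\circ E_1$ be a composition of $N\ge1$ visits of one kind. Concatenate their profiles $G_m$ along the trajectory, and add their values of $Q_m$ and $\nu_m$. Then $E$ satisfies (P1) and (P3). With $L=N\Lambda$, it also satisfies
$$\|Ew-y\|^2-\|w-y\|^2\le2Q(y)-2Q(w)+L\big(I(w)+I(y)\big).\tag{12}$$
The sum of the $N$ displacement norms along the trajectory from $w$ is at most $\sqrt{LI(w)}$.

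*Proof.* Properties (P1) and (P3) telescope. The last claim follows from (P4) and Cauchy–Schwarz.

Let $w^m$ and $y^m$ be the points reached from $w$ and $y$ after $m$ visits. Then
$$\|w^m-y\|^2-\|w^{m-1}-y\|^2=\|w^m-y^m\|^2-\|w^{m-1}-y^m\|^2+2\langle w^m-w^{m-1},\,y^m-y\rangle.$$
By (P2), the first difference on the right is at most $2Q_m(y^{m-1})-2Q_m(w^{m-1})$. By the displacement bound, the last terms sum to at most $2L\sqrt{I(w)I(y)}$. Summing over $m$ proves (12). ∎

### D.2 A Last-Iterate Bound

**Proposition D.2.** Let $z_1,z_2,\dots$ be i.i.d. indices from a finite family of maps. Suppose each map satisfies (P1), (P3) and (12), with common $u$ and $L\ge1$, and with $Q,\nu\ge0$. Let $w_t=E_{z_t}w_{t-1}$, and define
$$i_t=\mathbb E\,I_{z_{t+1}}(w_t),\qquad q_t=\mathbb E\,Q_{z_{t+1}}(w_t),\qquad\sigma=\frac{2\|w_0-u\|^2}{k+1}+\mathbb E\,\nu_{z_1}.$$
Then, for $k\ge1$,
$$i_k\le CL\sigma\ell^4,\qquad q_k\le CL^2\sigma\ell^5.$$

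*Proof.* Summing (P3) gives
$$\sum_{t=0}^k(i_t+q_t)\le(k+1)\sigma.\tag{13}$$
This settles the case $k<3$. Otherwise, let $M$ be the power of two with $(k+1)/8<M\le(k+1)/4$.

**Step 1: a nearby run with fewer visits.** Fix $1\le j\le M$ and $0\le s\le k/2$. Apply (12) with $y=w_s$ to the $j$ steps following time $s$. Each new index is independent of both points, so
$$\mathbb E\|w_{s+j}-w_s\|^2\le\sum_{t=s}^{s+j-1}(2q_s+Li_s+Li_t).$$
There are at least $(k+1)/2$ choices of $s$. Averaging over them and using (13), we find $s_j\le k/2$ such that
$$\mathbb E\|w_{s_j+j}-w_{s_j}\|^2\le6jL\sigma.$$

Define a second run by
$$y^j_{s_j+j}=w_{s_j},\qquad y^j_{t+1}=E_{z_{t+1}}y^j_t\quad(t\ge s_j+j).$$
This run skips a block of $j$ indices. Thus $y_t^j$ has the law of $w_{t-j}$, and it depends only on $z_1,\dots,z_t$. By nonexpansiveness,
$$\mathbb E\|w_t-y^j_t\|^2\ \text{ is nonincreasing in }t\ge s_j+j\text{ and is at most }6jL\sigma.\tag{14}$$

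**Step 2: bounding $i_k$.** For a power of two $r\le M$, consider the windows
$$V_r=\{k-r+1,\dots,k\},\qquad V_r'=\{k-2r+1,\dots,k-r\}.$$
Let $A_r$ and $A_r'$ be the averages of $i_t$ over these windows, and put $A_{2r}=(A_r+A'_r)/2$. For $j\le r$ we have $s_j+j\le k-r+1$, so (14) applies throughout $V_r$.

Apply (2) to the pair $(w_t,y^r_t)$ with index $z_{t+1}$. Take expectations and average over $t\in V_r$. The distance terms tel/escope, and (14) gives
$$\frac1r\sum_{t\in V_r}\mathbb E\big\|G_{z_{t+1}}(w_t)-G_{z_{t+1}}(y^r_t)\big\|^2\le\frac{24L\sigma}\theta+64\theta A_{2r}.$$
By the triangle inequality in $L^2$, the left side is at least $(\sqrt{A_r}-\sqrt{A'_r})^2$.

Take $\theta=1/(64\ell^2)$. Since $\min\{A_r,A_r'\}\le A_{2r}$,
$$\sqrt{A_r}\le\Big(1+\frac1\ell\Big)\sqrt{A_{2r}}+40\,\ell\sqrt{L\sigma}.$$
There are at most $\ell$ scales, and $A_{2M}\le4\sigma$ by (13). Iterating gives
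$$A_r\le e^2(2+40\ell^2)^2L\sigma\qquad\text{for every power of two }r\le2M.\tag{15}$$
In particular, this bounds $i_k=A_1$.

**Step 3: bounding $q_k$.** Let $H_r$ and $H_r'$ be the averages of $q_t$ over $V_r$ and $V'_r$, and put $H_{2r}=(H_r+H_r')/2$. Let $t_0=k-r+1$.

For $1\le j\le r$, the point $y=y^j_{t_0}$ has the law of $w_{t_0-j}$ and is independent of the indices after time $t_0$. Keep this point fixed, and sum (12) over $t\in V_r$. Using (14),
$$0\le\mathbb E\|w_{k+1}-y\|^2\le6rL\sigma+2r\,q_{t_0-j}-2rH_r+Lr\,(A_r+i_{t_0-j}).$$
As $j$ ranges from $1$ to $r$, the index $t_0-j$ ranges over $V_r'$. Averaging over $j$ gives
$$H_r\le H'_r+3L\sigma+LA_{2r}.$$
Hence $H_r\le H_{2r}+\frac12(3L\sigma+LA_{2r})$. Sum over the at most $\ell$ scales, using (15) and $H_{2M}\le4\sigma$. This yields $q_k=H_1\le CL^2\sigma\ell^5$. ∎

### D.3 Proofs of Theorems 4.4, 4.5 and 5.1

In the flow case, $w_t$ now denotes the rescaled iterate $v_t^\varepsilon$. Put $\bar\nu=\frac1T\sum_m\nu_m$ and
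$$\sigma_0=\frac{2\|w_0-u\|^2}k+\bar\nu.$$
Let $a=4$ for flows, where $Q=0$, and let $a=5$ for descent.

**Random ordering.** By Lemma D.1 with $N=1$, Proposition D.2 applies with $L=\Lambda$ and $\sigma\le\sigma_0$. By (P5),
$$P:=\mathbb E\,\frac1T\sum_m\psi_m(w_k)^2\le2i_k+\frac{2q_k}\Lambda\le C\Lambda\sigma_0\ell^a.\tag{16}$$

To handle the visited tasks, let $w_k'$ be the result of replacing $z_t$ by an independent copy. By nonexpansiveness and (P4),
$$\mathbb E\|w_k-w'_k\|^2\le4\Lambda i_{t-1}.$$
The point $w_k'$ has the law of $w_k$ and is independent of $z_t$. Since $\psi_{z_t}$ is $1$-Lipschitz,
$$\mathbb E\,\psi_{z_t}(w_k)^2\le2P+8\Lambda i_{t-1}.$$
By (13), the average of the right side over $1\le t\le k$ is at most $2P+16\Lambda\sigma_0$. So the bound in (16) also holds for the visited tasks.

**Cyclic ordering.** Regard a full cycle as a single map. By Lemma D.1, Proposition D.2 applies to this one-element family, with $k/T$ steps, $L=T\Lambda$ and $\sigma\le T\sigma_0$. For the cycle that starts at $w_k$,
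$$I\le CT^2\Lambda\sigma_0\ell^4,\qquad Q\le CT^3\Lambda^2\sigma_0\ell^5.$$

In that cycle, task $m$ is reached at a point within distance $\sqrt{T\Lambda I}$ of $w_k$. By (P5),
$$\psi_m(w_k)^2\le4I+\frac{4Q}\Lambda+2T\Lambda I\le CT^3\Lambda^2\sigma_0\ell^a.\tag{17}$$

For flows with $T=2$, the second task has just been solved, so $\psi_2(w_k)=0$. The first task is visited next, so $\psi_1(w_k)^2\le2I\le C\Lambda\sigma_0\ell^4$.

**Returning to the original quantities.** For flows,
$$F_m\le R^2\psi_m^2,\qquad\sigma_0\le8\|w^\star\|^2/k,\qquad\Lambda\le4\ln(e\rho).$$
Substituting into the bounds above proves Theorems 4.4 and 4.5.

For descent, in terms of the unscaled losses,
$$\psi_m^2=2\eta f_m,\qquad\sigma_0\le8\eta\,\mathcal E,\qquad\Lambda=\ln(eK).$$
Substituting into (16) and (17) proves Theorem 5.1. ∎
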